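# A Short Proof of the Tightness of Semidefinite Programming Relaxation to Robust Transmit Beamforming with Unique Worst-Case Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits power minimization in a multiuser MISO downlink where signal-to-interference-plus-noise ratio (SINR) targets must be met for all channels in given balls. Wang and Shi proved that an optimal solution of the semidefinite programming (SDP) relaxation is rank one under two hypotheses: the relaxation is strictly feasible, and at that solution each user has exactly one error vector of maximal norm that makes its SINR constraint active. We give a short, self-contained proof that uses neither the dual SDP nor its complementary slackness conditions. A covariance of rank at least two spends power in a direction orthogonal to the worst-case channel. We remove a little of this power and use part of the saving to scale up all covariances, which gives a cheaper feasible point. Strict feasibility is not used, and uniqueness is needed only for the user whose rank is in question.

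## 1. Introduction

A base station with several antennas can serve several users at once by transmit beamforming. When the channels are known exactly, the least power that meets given SINR targets can be found by an SDP relaxation, which has a rank-one solution whenever it is feasible [1]. When each channel is only known to lie in a ball, an SDP relaxation is still available [2], but its solutions can have higher rank. A beamforming design can be read off directly only in the rank-one case.

Several sufficient conditions for this case are known. Song et al. [3] use the Karush–Kuhn–Tucker (KKT) conditions to treat error radii that are small in relation to the optimal power. Chang et al. [4] pass to a dual max–min problem and assume that its inner minimizer is unique. Ma et al. [5] use a further duality result to obtain a condition on the problem data alone. Wang and Shi [6, Theorem 8] assume strict feasibility and a unique worst-case error for each user. Their proof constructs an orthogonal basis for the null space of each constraint matrix in four lemmas. It then determines the dual matrices by strong duality and complementary slackness, and finally counts the rank of a dual slack matrix.

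The goal of this paper is to prove the theorem of [6] directly. One perturbation of the covariances (Lemma 3) replaces the null-space construction, the dual problem, and the rank count. The same perturbation gives the condition of [3] in two lines.

The ingredients are familiar. Discarding the part of a covariance that the intended channel does not receive is a standard device for exactly known channels; see, for example, [7]. Treating the points near the active set separately from the others is the usual compactness argument of Chebyshev approximation and semi-infinite programming [8]. Our contribution is to combine these with a common rescaling. We are not aware of an earlier proof of the theorem along these lines.

Section 2 describes the model. Section 3 recalls the SDP relaxation and the uniqueness assumption. Section 4 proves the theorem, Section 5 works out an example, and Section 6 concludes.

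*Notations.* We write $A^H$ for the conjugate transpose, $\operatorname{Tr}(A)$ for the trace, and $\|\cdot\|$ for the Euclidean norm. For Hermitian matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

## 2. Signal Model and Problem Formulation

*2.1. Signal Model.* A base station with $M$ antennas serves $K$ single-antenna users with beamformers $g_1,\dots,g_K\in\mathbb C^M$. User $k$ has noise power $\sigma_k^2>0$ and SINR target $\gamma_k>0$. Its channel lies in the ball

$$U_k=\{\tilde h_k+\delta:\ \|\delta\|\le\epsilon_k\},\qquad \epsilon_k>0,$$

around the estimate $\tilde h_k\in\mathbb C^M$.

*2.2. Robust Transmit Beamforming Problem.* The design problem is

$$\min\ \sum_{k=1}^K\|g_k\|^2\quad\text{s.t.}\quad \frac{|h^Hg_k|^2}{\sum_{i\ne k}|h^Hg_i|^2+\sigma_k^2}\ge\gamma_k\quad\forall h\in U_k,\ \forall k. \tag{RP}$$

Replace each $g_kg_k^H$ by a matrix $G_k\succeq0$, and put

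$$X_k=\frac1{\gamma_k}G_k-\sum_{i\ne k}G_i .$$

Clearing denominators gives the relaxation

$$\min\ \sum_{k=1}^K\operatorname{Tr}(G_k)\quad\text{s.t.}\quad G_k\succeq0,\quad h^HX_kh\ge\sigma_k^2\quad\forall h\in U_k,\ \forall k. \tag{RPR}$$

Since $\sigma_k^2>0$, every feasible point has $G_k\ne0$ for all $k$. At a feasible point, we call $h\in U_k$ *active for user $k$* if $h^HX_kh=\sigma_k^2$, that is, if the SINR at $h$ equals $\gamma_k$.

## 3. SDP Relaxation for Problem (RP)

The finite form of (RPR) studied in [2, 3, 6] is

$$\begin{aligned}\min\ &\sum_{k=1}^K\operatorname{Tr}(G_k)\\ \text{s.t. }\ &P_k=\begin{bmatrix}X_k+\alpha_kI&X_k\tilde h_k\\ \tilde h_k^HX_k&\tilde h_k^HX_k\tilde h_k-\sigma_k^2-\alpha_k\epsilon_k^2\end{bmatrix}\succeq0,\\ &G_k\succeq0,\quad\alpha_k\ge0,\quad k=1,\dots,K.\end{aligned}\tag{SDR}$$

We need two known facts. The first is that worst-case channels lie on the boundary of the ball (compare [6, Lemma 3]).

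**Lemma 1.** *If $h^HX_kh\ge\sigma_k^2$ on $U_k$, then every minimizer of $h^HX_kh$ over $U_k$ lies on the sphere $\|h-\tilde h_k\|=\epsilon_k$. In particular, every active channel lies on this sphere.*

*Proof.* If $h$ is an interior point, then $sh\in U_k$ for some $s\in(0,1)$, and the value $s^2h^HX_kh$ at that point is smaller. $\square$

The second fact is the classical S-procedure [9, Appendix B], by which (SDR) is derived from (RPR). For completeness we include the standard trust-region proof [10].

**Lemma 2** (S-procedure)**.** *The inequality $h^HX_kh\ge\sigma_k^2$ holds on $U_k$ if and only if $P_k\succeq0$ for some $\alpha_k\ge0$.*

*Proof.* Omit the index $k$ and set

$$F(h)=h^HXh+\alpha\big(\|h-\tilde h\|^2-\epsilon^2\big).$$

The quadratic form of $P$ at the vector $(h-\tilde h,1)$ equals $F(h)-\sigma^2$, and the multiples of such vectors are dense in $\mathbb C^{M+1}$. So $P\succeq0$ means that $F\ge\sigma^2$ on $\mathbb C^M$. This proves the "if" part.

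Conversely, let $h_0$ minimize $h^HXh$ over $U$. It lies on the sphere by Lemma 1, and the Lagrange rule gives $\alpha\ge0$ for which $h_0$ is a stationary point of $F$. Thus

$$F(h_0+u)=F(h_0)+u^H(X+\alpha I)u .$$

A real line through $h_0$ whose direction $u$ is not tangent to the sphere meets the sphere at a second point, where $F\ge F(h_0)$. Hence $u^H(X+\alpha I)u\ge0$ for these $u$, and by density for all $u$. Therefore $F\ge F(h_0)\ge\sigma^2$. $\square$

Consequently, the matrices $\{G_k\}$ of an optimal solution of (SDR) are optimal for (RPR). At such a solution, [6] makes the following assumption for every $k$.

**Assumption A** (for user $k$)**.** Exactly one vector $\delta_k^*$ with $\|\delta_k^*\|=\epsilon_k$ makes $\tilde h_k+\delta_k^*$ active for user $k$.

Excluding zero radii costs nothing here. If $\epsilon_k=0$, Assumption A would make the last diagonal entry of $P_k\succeq0$ vanish. This forces $X_k\tilde h_k=0$, so $\tilde h_k$ could not be active.

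## 4. Tightness of SDR

The next lemma says that every direction in which an optimal covariance spends power is received by some active channel.

**Lemma 3.** *Let $\{G_i\}$ be optimal for (RPR), with total power $p$. Let $v$ be a unit vector in the range of $G_k$, and let $0<\eta<1/p$. Then the set*

$$C=\{h\in U_k:\ |v^Hh|^2\ge\eta\gamma_k\sigma_k^2\}$$

*contains a channel that is active for user $k$.*

*Proof.* Suppose not, so that $h^HX_kh>\sigma_k^2$ for all $h\in C$. For $t>0$, define

$$G_k'=(1+\eta t)G_k-t\,vv^H,\qquad G_i'=(1+\eta t)G_i\quad(i\ne k). \tag{1}$$

The total power of $\{G_i'\}$ is $p-t(1-\eta p)<p$. It therefore suffices to show that $\{G_i'\}$ is feasible for small $t$.

Since $v$ is a unit vector in the range of $G_k$, we have $G_k\succeq\lambda vv^H$, where $\lambda$ is the least positive eigenvalue of $G_k$. Hence $G_k'\succeq0$ for $t\le\lambda$.

For $i\ne k$ we have $X_i'=(1+\eta t)X_i+t\,vv^H$, so the constraints of user $i$ still hold.

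For user $k$ we have $X_k'=(1+\eta t)X_k-(t/\gamma_k)vv^H$. Thus, for $h\in U_k$,

$$h^HX_k'h-\sigma_k^2\ \ge\ \big(h^HX_kh-\sigma_k^2\big)+t\Big(\eta\sigma_k^2-\frac{|v^Hh|^2}{\gamma_k}\Big). \tag{2}$$

Outside $C$, both brackets in (2) are nonnegative. On the compact set $C$, the first bracket is bounded below by a positive constant and the second is bounded. So for small $t$ the right side of (2) is nonnegative on all of $U_k$. This contradicts optimality. $\square$

**Theorem 4.** *Let $\{G_i\},\{\alpha_i\}$ be an optimal solution of (SDR). If Assumption A holds for user $k$, then $\operatorname{rank}G_k=1$. If it holds for every user, then $G_k=g_kg_k^H$ for all $k$, and $\{g_k\}$ is globally optimal for (RP).*

*Proof.* By Lemma 2, $\{G_i\}$ is optimal for (RPR). By Lemma 1 and Assumption A, the only active channel for user $k$ is $h^*=\tilde h_k+\delta_k^*$.

If $\operatorname{rank}G_k\ge2$, the range of $G_k$ contains a unit vector $v$ with $v^Hh^*=0$. But Lemma 3 gives an active channel $h$ with $v^Hh\ne0$, a contradiction. Since $G_k\ne0$, its rank is one.

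If all the ranks are one, then $\{g_k\}$ is feasible for (RP) and attains the lower bound given by (RPR). $\square$

Theorem 4 contains [6, Theorem 8], and its proof is now complete. Other choices of $v$ in Lemma 3 give two by-products.

**Corollary 5.** *Let $\{G_i\}$ be optimal for (RPR), with total power $p$, and fix a user $k$.*

(i) *If $\epsilon_k^2<\gamma_k\sigma_k^2/p$, then $\operatorname{rank}G_k=1$.*

(ii) *The rank of $G_k$ is at most the dimension of the complex span of the channels active for user $k$. This remains true when $U_1,\dots,U_K$ are arbitrary nonempty compact sets.*

*Proof.* (i) If $\operatorname{rank}G_k\ge2$, choose a unit vector $v$ in the range of $G_k$ with $v^H\tilde h_k=0$, so that $|v^Hh|^2\le\epsilon_k^2$ on $U_k$. Then $C$ is empty for $\epsilon_k^2/(\gamma_k\sigma_k^2)<\eta<1/p$, contrary to Lemma 3.

(ii) If the rank were larger, the range of $G_k$ would contain a unit vector orthogonal to every active channel, contrary to Lemma 3. The proof of that lemma uses only that the sets $U_i$ are nonempty and compact. $\square$

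Part (i), with the inequality imposed on all users, is the theorem of Song et al. [3]; see also [5, Section 2.4]. A rank bound in the spirit of (ii) is derived from the KKT conditions for a different channel model in [11].

## 5. An Example

In the simulations of [6], Assumption A is checked through the sufficient condition that $X_k+\alpha_kI$ be positive definite. The following instance shows that Theorem 4 also covers singular cases.

Let $M=K=2$, $\gamma_k=\sigma_k^2=1$, and $\epsilon_k=1/2$, and let $\tilde h_k=e_k$ be the coordinate vectors. The constraint at $h=e_k/2$ forces $e_k^HG_ke_k\ge4$, so every feasible point has power at least $8$.

Take $G_k=4e_ke_k^H$ and $\alpha_k=4$. For user 1 and the error $\delta=(x,y)$, the function $F$ in the proof of Lemma 2 is

$$4|1+x|^2-4|y|^2+4\Big(|x|^2+|y|^2-\frac14\Big)=1+8\Big|x+\frac12\Big|^2\ge1 .$$

User 2 is symmetric, so this point is feasible for (SDR), and it is optimal with $p=8$.

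On the sphere $\|\delta\|=1/2$, equality holds only at $\delta=(-1/2,0)$, so Assumption A is satisfied. However, $X_1+\alpha_1I=\operatorname{diag}(8,0)$ is singular. The condition of Corollary 5(i), which here reads $1/4<1/8$, also fails.

## 6. Conclusion

We have shown by the single perturbation (1) that an optimal covariance of (SDR) is rank one whenever its user has a unique worst-case error. The argument yields both the theorem of Wang and Shi and the small-radius theorem of Song et al. without forming the dual SDP. As in [6], the uniqueness assumption concerns the optimal solution, and we do not address how to verify it from the channel data in advance.

## References

[1] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*, L. C. Godara, Ed., chapter 18, CRC Press, 2001.

[2] G. Zheng, K.-K. Wong, and T.-S. Ng, "Robust linear MIMO in the downlink: a worst-case optimization with ellipsoidal uncertainty regions," *EURASIP Journal on Advances in Signal Processing*, vol. 2008, Article ID 609028, 2008.

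[3] E. Song, Q. Shi, M. Sanjabi, R. Sun, and Z.-Q. Luo, "Robust SINR-constrained MISO downlink beamforming: when is semidefinite programming relaxation tight?" *EURASIP Journal on Wireless Communications and Networking*, vol. 2012, article 243, 2012.

[4] T.-H. Chang, W.-K. Ma, and C.-Y. Chi, "Worst-case robust multiuser transmit beamforming using semidefinite relaxation: duality and implications," in *Proceedings of the 45th Asilomar Conference on Signals, Systems and Computers*, 2011, arXiv:1204.0166.

[5] W.-K. Ma, J. Pan, A. M.-C. So, and T.-H. Chang, "Unraveling the rank-one solution mystery of robust MISO downlink transmit optimization: a verifiable sufficient condition via a new duality result," *IEEE Transactions on Signal Processing*, vol. 65, no. 7, pp. 1909–1924, 2017, arXiv:1602.01569.

[6] Y. Wang and R. Shi, "Tightness of semidefinite programming relaxation to robust transmit beamforming with SINR constraints," *Mathematical Problems in Engineering*, vol. 2013, 2013.

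[7] X. Liu, T. Huang, N. Shlezinger, Y. Liu, J. Zhou, and Y. C. Eldar, "Joint transmit beamforming for multiuser MIMO communications and MIMO radar," *IEEE Transactions on Signal Processing*, vol. 68, pp. 3929–3944, 2020.

[8] R. Hettich and K. O. Kortanek, "Semi-infinite programming: theory, methods, and applications," *SIAM Review*, vol. 35, no. 3, pp. 380–429, 1993.

[9] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[10] D. C. Sorensen, "Newton's method with a model trust region modification," *SIAM Journal on Numerical Analysis*, vol. 19, no. 2, pp. 409–426, 1982.

[11] H. Zhang and W. Wu, "GPU-accelerated robust beamforming for OTFS massive MIMO with CSI uncertainty," arXiv:2609.34763, 2026.
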